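# On-Policy Quasi-Stochastic Approximation for Oscillatory Plants: Resonance Capture and Recovery of the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-stochastic approximation (QSA) replaces random noise by a deterministic signal, and can improve the error from $t^{-1/2}$ to $t^{-1}$. Existing theory takes the frequencies of this signal to be fixed. This paper treats smooth oscillatory plants whose frequencies depend on the parameter being learned. The mean flow is assumed globally asymptotically stable, the resonances nondegenerate, and the solutions under study bounded.

With gain $g/(1+t)$, almost every solution converges to the root if $g\gamma<1/2$, where $\gamma$ is a rate of volume contraction. Convergence is then slower than Monte Carlo. The constant $1/2$ is sharp: above it there are scalar problems, including a standard gradient-free algorithm, in which an open set of solutions converges to a resonance. For each $\rho>0$ there is a scalar problem in which no decreasing gain gives both almost everywhere convergence and the rate $t^{-\rho}$.

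The obstruction is removed by adding to the parameter a deterministic chirp of amplitude $C\sqrt{g/(1+t)}$. Suppose that the linearization at the root is Hurwitz, the frequencies there are Diophantine, and $g$ and $C$ are large enough. Then *every* solution in a given compact set converges at rate $1/t$, and the scaled error couples with an explicit oscillation. An amplitude of smaller order cannot give this guarantee.

## I. Introduction and Proposed Framework

QSA seeks a root $\theta^*\in\mathbb R^d$ of an averaged vector field by integrating an ODE with a vanishing gain and a deterministic probing signal. Bernstein, Chen, Colombino, Dall'Anese, Mehta and Meyn [1] proved convergence. For linear models they showed that the gain $g/(1+t)$, with $g$ large enough, gives an error of order $1/t$.

That theory is off-policy: the signal evolves in the same way whatever the current estimate. In on-policy learning and in extremum seeking, the estimate is applied to a plant whose state is part of the "noise". For Markov noise, this feedback is harmless under standard ergodicity and regularity conditions [2], [3]. We ask whether it is harmless when the noise is deterministic.

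We consider plants described by $K$ phases $\Phi\in\mathbb T^K=(\mathbb R/2\pi\mathbb Z)^K$:

$$
\dot\theta=a(t)f(\vartheta,\Phi),\qquad \dot\Phi=\omega(\vartheta)+H(\vartheta,\Phi)\dot\vartheta,\qquad \vartheta=\theta+p(t). \tag{1}
$$

Here $\theta$ is the estimate, $\vartheta$ is the parameter applied to the plant, and $p$ is chosen by the designer. *Plain QSA* is the case $p=0$. Some of the phases may be the clocks of probing sinusoids. Any family of flows that is smoothly conjugate to linear flows on a torus takes this form. The matrix $H$ records the dependence of the phase coordinates on $\vartheta$.

Write $\langle\cdot\rangle$ for the average over the phases, and $\bar f(\theta)=\langle f(\theta,\cdot)\rangle$. This is the time average of $f$ for frozen $\theta$, unless $\theta$ is a *resonance*: $k\cdot\omega(\theta)=0$ for some $k\in\mathbb Z^K\setminus\{0\}$. Resonances typically form a dense set of measure zero, which the estimate must cross on its way to $\theta^*$.

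The algorithm proposed here is (1) with the *chirp*

$$
p(t)=C(t)\sqrt{a(t)}\;\xi(s(t)),\qquad s(t)=\int_0^t\sqrt{a(r)}\,dr,\qquad \xi_j(s)=\cos(js),\quad 1\le j\le d. \tag{2}
$$

The amplitude factor $C$ is constant or grows slowly. The design uses no knowledge of the frequencies and no measurement of the phases.

### A. Contributions

*Analysis.* The following results concern bounded solutions, under the assumptions listed in Section III-A.

1. Plain QSA with $a=g/(1+t)$ converges from almost every initial state if $g\gamma<1/2$. It is then slower than $t^{-1/(2d)}$ (Theorem 3.2).
2. The constant $1/2$ cannot be increased (Theorem 3.3 and Section II). Nor does another decreasing gain avoid the conflict: in scalar examples, an arbitrarily slow prescribed polynomial rate forces convergence to a non-root on an open set (Theorem 3.4).
3. With the chirp and $C(t)\to\infty$, every bounded solution converges. No lower bound on $g$ and no Diophantine condition is needed (Theorem 3.5).
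4. With a large constant $C$, Diophantine frequencies at the root, and the Hurwitz condition of [1], the error is $O(a(t))$ and a coupling formula holds (Theorem 3.7). The amplitude $\sqrt a$ is the smallest order that can work for all solutions (Proposition 3.8).

Items 3 and 4 are the main results. They hold in every dimension and have no exceptional set of initial conditions.

*Applications.* The first gradient-free algorithm of [1] is applied to a quadratic cost with a ripple whose frequency depends on the input. If the ripple is not too small, the gains needed for the rate $1/t$ create a spurious limit, and the chirp removes it (Corollary 2.1). The positive results for the chirp extend to state space models with an attracting limit cycle or torus that admits a smooth asymptotic phase (Corollary 3.9).

### B. Literature review

The coupling theorem of [1] was extended to nonlinear models in [4]. Lauand and Meyn obtained faster rates by averaging [5], developed the use of Poisson's equation [6], and treated two time scales [7]. The clock frequencies are fixed in all of this work. Extremum seeking for limit cycles was studied in [8] using separation of time scales, which is not assumed here.

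With constant gain, plain QSA is the classical multi-frequency averaging problem. The theorems of Anosov, Kasuga and Neishtadt justify averaging over a time of order $1/a$, outside a set of initial conditions of small measure [9], [10, Ch. 6]. The exceptional set is real, because of capture into resonance [11]. Averaging can even fail for almost every fixed initial condition as the gain tends to zero [12]. Phase locking under decaying perturbations has been studied by Sultanov; see [13].

We borrow three tools from this literature: the measure estimate for resonant zones, the reduction to a pendulum, and averaging along the pendulum's orbits. Our local analysis uses Poisson's equation in the manner of [6]. Dithering to defeat phase locking is an old idea, notably in ring laser gyroscopes [14]. To our knowledge, the gain threshold, the obstruction for all decreasing gains, and a design with both global convergence and the optimal rate are new.

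*Organization.* Section II contains two examples. Section III states the theorems and proves the convergence results. Section IV concludes. The Appendix contains two lemmas' proofs and the proofs of the negative results.

## II. Motivational Application Examples

### A. A hidden pendulum

Let $d=K=1$, and think of $\psi$ as the phase difference of two oscillators:

$$
\dot\theta=a(t)\,[\bar f(\vartheta)-\beta\sin\psi],\qquad \dot\psi=\vartheta. \tag{3}
$$

Assume that $\bar f$ is smooth, that $\bar f'$ lies between two negative constants, and that $0<\bar f(0)<\beta$. The mean flow is then gradient descent for a strongly convex function, with minimizer $\theta^*>0$. Denote

$$
\gamma_0=-\bar f'(0),\qquad \lambda=-\bar f'(\theta^*).
$$

Choose $\psi_0\in(0,\pi/2)$ with $\beta\sin\psi_0=\bar f(0)$, and let

$$
V(z)=\int_0^z[\beta\sin(\psi_0+r)-\bar f(0)]\,dr .
$$

This potential has a strict local minimum at $0$, with $m:=V''(0)=\beta\cos\psi_0>0$. For $p=0$ and $a=g/(1+t)$,

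$$
\frac{d}{dt}\Big[\frac{\theta^2}{2a}+V(\psi-\psi_0)\Big]=\theta\,[\bar f(\theta)-\bar f(0)]+\frac{\theta^2}{2g}.
$$

If $g\gamma_0>1/2$, the right side is non-positive for small $\theta$. Solutions that start with small energy then keep it, so $\theta=O(\sqrt a)\to0$. An open set of solutions thus converges to a point that is not a root.

The two terms on the right explain the threshold. The stability of the mean flow damps the pendulum, while the decay of the gain pumps energy into it. When $\bar f$ is affine, $\gamma_0$ equals the constant $\gamma$ of Theorem 3.2, so that theorem is sharp.

### B. Gradient-free optimization of an oscillating plant

A plant with input $x$ has a phase $\phi$ with $\dot\phi=x$. Its measured cost is $\frac12(x-\theta^*)^2+\beta\cos\phi$. The first gradient-free algorithm of [1] is

$$
\dot\theta=-a(t)\,\zeta\,\big[\tfrac12(x-\theta^*)^2+\beta\cos\phi\big],\qquad x=\vartheta+\varepsilon\zeta,\qquad \zeta=\sqrt2\sin\sigma,\qquad\dot\sigma=1,
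$$

with $\varepsilon>0$. Put $\psi=\phi-\sigma+\sqrt2\,\varepsilon\cos\sigma$. Then $\dot\psi=\vartheta-1$, so this is (1) with $\Phi=(\psi,\sigma)$, $\omega(\vartheta)=(\vartheta-1,1)$ and $H=0$. The average of $f$ over $\sigma$ alone is

$$
-\varepsilon(\vartheta-\theta^*)+\beta_\varepsilon\sin\psi,\qquad \beta_\varepsilon=\sqrt2\,\beta\,\big\langle\sin^2\sigma\,\cos(\sqrt2\,\varepsilon\cos\sigma)\big\rangle .
$$

Since $\beta_\varepsilon\to\beta/\sqrt2$ as $\varepsilon\to0$, the hypothesis below allows a ripple of order $\varepsilon$.

**Corollary 2.1.** Let $0<\varepsilon|\theta^*-1|<|\beta_\varepsilon|$ and $a=g/(1+t)$.

(i) Let $p=0$ and $g\varepsilon<1/2$. For almost every initial state, the solution, if bounded, converges to $\theta^*$, and its error is not $O(t^{-1/2})$.

(ii) Let $p=0$ and $g\varepsilon>1/2$. From each sufficiently late initial time, an open set of solutions converges to the non-minimizer $\theta=1$.

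(iii) Let $g\varepsilon>1$ and let $\theta^*$ be a Diophantine number. With the chirp and $C=\log(e+1/a)$, every bounded solution has error $O(\log^2t/t)$. With a large constant $C$, every solution in a given compact set has error $O(1/t)$.

*Proof.* The mean field is $\bar f=-\varepsilon(\theta-\theta^*)$, and (A2) below is immediate. The divergence $\partial_\theta f=-\zeta(\theta+\varepsilon\zeta-\theta^*)$ has average $-\varepsilon$ over each period of the clock. Hence $\gamma=\gamma^\circ=\varepsilon$ in Theorems 3.2 and 3.3, which give (i) and (ii). Theorem 3.7 gives (iii). ∎

## III. Convergence Analysis

### A. Assumptions

**(A1)** The functions $f,\omega,H$ are $C^\infty$. The mean flow $\dot\chi=\bar f(\chi)$ has a globally asymptotically stable equilibrium $\theta^*$.

**(A2)** For each $k\in\mathbb Z^K\setminus\{0\}$, the function $\nu_k=k\cdot\omega$ and its gradient have no common zero.

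**(A3)** The gain is $C^1$, positive and non-increasing. It tends to zero, and $\frac{d}{dt}(1/a)\to\kappa\in[0,\infty)$.

**(A4)** The amplitude factor is $C^1$ and non-decreasing, with $C\ge1$, $\dot C=O(a)$ and $C^2\sqrt a\to0$.

**(A5)** The vector $\omega^*=\omega(\theta^*)$ is Diophantine: $|k\cdot\omega^*|\ge c|k|^{-\tau}$ for some $c,\tau>0$ and all $k\ne0$. The matrix $A+\kappa I$ is Hurwitz, where $A=\partial\bar f(\theta^*)$.

Assumption (A3) implies $\int a=\infty$. It covers $g/(1+t)$, with $\kappa=1/g$, and $g(1+t)^{-\rho}$ for $0<\rho<1$, with $\kappa=0$. For $a=1/(1+t)$, the Hurwitz condition is that of [1]. Assumption (A4) holds for constant $C\ge1$ and for $C=\log(e+1/a)$.

The conditions on the frequencies are generic. For any smooth $\omega$, both (A2) and the Diophantine condition hold after adding almost any constant vector to $\omega$. For (A2) this follows from Sard's theorem.

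A solution is *confined to* a compact set $\mathsf B\subset\mathbb R^d$ if it exists for all future time and $\theta(t)\in\mathsf B$ for all large $t$. All solutions are confined to one ball if, for example, $f$ is globally Lipschitz and $\theta^{\mathsf T}f(\theta,\Phi)\le-c|\theta|^2$ for large $|\theta|$. This covers (3).

For a function of time $\Delta$, define

$$
\|\Delta\|_T=\limsup_{t\to\infty}\ \sup\Big\{\Big|\int_t^{t'}a\Delta\,dr\Big| \;:\; t'\ge t,\ \int_t^{t'}a\,dr\le T\Big\}.
$$

Let $f_k(\theta)$ be the Fourier coefficients of $f(\theta,\cdot)$. Along a solution, write $\Delta_k=f_k(\theta)e^{ik\cdot\Phi}$. The following form of the ODE method is proved in the Appendix.

**Lemma 3.1.** Assume (A1) and (A3). Fix a compact set $\mathsf B$ and $\epsilon>0$.

(i) There are $T,\eta>0$ such that each solution of $\dot\theta=a[\bar f(\theta)+\Delta]$ that is confined to $\mathsf B$, and has $\|\Delta\|_T\le\eta$, satisfies $\limsup|\theta-\theta^*|\le\epsilon$.

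(ii) There are $T,\eta>0$ and a finite set $\mathcal K\subset\mathbb Z^K\setminus\{0\}$ such that the same conclusion holds for each solution of (1) that is confined to $\mathsf B$, has $p\to0$, and has $\|\Delta_k\|_T\le\eta$ for all $k\in\mathcal K$.

### B. Plain QSA

When $p=0$, the vector field (1) has divergence $a(t)\mathcal D$, where $\mathcal D=\operatorname{div}_\theta f+\operatorname{div}_\Phi(Hf)$. The contraction rate on $\mathsf B$ is

$$
\gamma=\inf_{T>0}\ \max_{\theta\in\mathsf B,\ \Phi}\ \frac1T\int_0^T-\mathcal D\big(\theta,\Phi+r\omega(\theta)\big)\,dr .
$$

In particular, $\gamma\le\max(-\mathcal D)$.

**Theorem 3.2.** Assume (A1) and (A2), and let $p=0$ and $a=g/(1+t)$. Fix an initial time. For Lebesgue almost every initial state whose solution is confined to $\mathsf B$:

(i) if $g\gamma<1/2$, then $\theta(t)\to\theta^*$;

(ii) the error is not $O(t^{-\rho})$ for any positive $\rho>g\gamma/d$.

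*Proof.* Let $E$ be the set of states at an integer time $t_0$ whose solutions stay in $\mathsf B$ from then on. Flow maps are local diffeomorphisms, so it suffices to treat these countably many sets.

Fix $\gamma'>\gamma$, and choose $T$ for which the maximum in the definition of $\gamma$ is at most $\gamma'$. On an interval of length $T$, a solution differs by $O(a)$ from the solution with frozen $\theta$, and the gain varies by $O(a^2)$. Since $\int a^2<\infty$, Liouville's formula bounds the Jacobian of the flow on $E$ below by a constant times $(1+t)^{-g\gamma'}$. Hence, for measurable $S\subset\mathsf B$,

$$
\operatorname{Leb}\{\text{states in }E:\theta(t)\in S\}\le B\,(1+t)^{g\gamma'}\operatorname{Leb}(S), \tag{4}
$$

with $B$ independent of $t$ and $S$.

For (ii), take $S$ to be the part of $\mathsf B$ within distance $jt^{-\rho}$ of $\theta^*$. If $g\gamma'<d\rho$, the right side of (4) tends to zero. So the states satisfying $|\theta-\theta^*|\le jt^{-\rho}$ for all $t\ge j$ form a null set. Take the union over integers $j$ and rational $\rho$.

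For (i), choose $\gamma'$ and $\mu$ with $\max(g\gamma',0)<\mu<1/2$, and put $\delta=(1+t)^{-\mu}$. Fix $k\ne0$. By (A2), the set $\{|\nu_k|\le\delta\}\cap\mathsf B$ has measure $O(\delta)$. By (4) and Tonelli's theorem, almost every state in $E$ satisfies

$$
\int_{t_0}^\infty a\,\mathbf 1\{|\nu_k(\theta)|\le\delta\}\,dt<\infty . \tag{5}
$$

Let $q$ be a smooth function with $q(r)=1/r$ for $|r|\ge1$, and set $Q=(i\delta)^{-1}q(\nu_k(\theta)/\delta)\,\Delta_k$. The functions $q$, $q'$ and $rq'(r)$ are bounded. The quantities $\dot\theta$, $\dot\delta/\delta$ and $k\cdot\dot\Phi-\nu_k$ are $O(a)$. Therefore

$$
a\Delta_k=\frac{d}{dt}(aQ)+O(a^2/\delta^2)+O\big(a\,\mathbf 1\{|\nu_k(\theta)|\le\delta\}\big).
$$

Now $aQ=O(a/\delta)\to0$, and $a^2/\delta^2$ is integrable because $\mu<1/2$. Together with (5), this shows that $\int^\infty a\Delta_k\,dt$ converges. Thus, almost everywhere on $E$, $\|\Delta_k\|_T=0$ for all $k\ne0$ and all $T$. Lemma 3.1 completes the proof. ∎

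The next two theorems show what happens at higher gain. Both are proved in the Appendix.

**Theorem 3.3.** Let $d=1$, $p=0$ and $\Phi=(\psi,\sigma)$, with smooth data and

$$
\dot\psi=\nu(\theta)+H\dot\theta,\qquad \dot\sigma=\omega_0\ne0 .
$$

Suppose that $\nu(\theta^\circ)=0$. Let $F(\psi)$ be the average of $f(\theta^\circ,\psi,\sigma)$ over $\sigma$, and suppose that $F(\psi^\circ)=0$ and $\nu'(\theta^\circ)F'(\psi^\circ)<0$. Let $\gamma^\circ$ be the average of $-\mathcal D(\theta^\circ,\psi^\circ,\sigma)$ over $\sigma$.

If (A3) holds with $\kappa<2\gamma^\circ$, then from each sufficiently late initial time, a nonempty open set of solutions converges to $\theta^\circ$.

For $a=g/(1+t)$, the condition is $g\gamma^\circ>1/2$. For the gains $g(1+t)^{-\rho}$ with $0<\rho<1$, it holds whenever $\gamma^\circ>0$.

**Theorem 3.4.** Consider (3) with $p=0$. Let $a$ be any positive non-increasing gain with $a\to0$ and $\int a=\infty$. Suppose that $\theta(t)-\theta^*=O(t^{-\rho})$ on a set of initial states of positive measure, for some $\rho>\lambda/\gamma_0$. Then $\theta(t)\to0\ne\theta^*$ on a nonempty open set of initial states.

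The ratio $\lambda/\gamma_0$ can be made arbitrarily small by the choice of $\bar f$. So for each $\rho>0$ there is a problem in which no such gain gives both almost everywhere convergence and the rate $t^{-\rho}$.

### C. Convergence with the chirp

**Theorem 3.5.** Assume (A1)–(A4), and let $p$ be the chirp (2). For each compact $\mathsf B$ and $\epsilon>0$ there is $C^*<\infty$ with the following property. If $C(t)\ge C^*$ for large $t$, then every solution confined to $\mathsf B$ satisfies $\limsup|\theta-\theta^*|\le\epsilon$.

In particular, if $C(t)\to\infty$, then every bounded solution converges to $\theta^*$.

During one period of the chirp, the estimate can move by only $O(\sqrt a)$, while the chirp moves the applied parameter by order $C\sqrt a$. For large $C$, the estimate cannot compensate and hold the plant at resonance. The next lemma, a van der Corput estimate proved in the Appendix, makes this precise.

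**Lemma 3.6.** There is a function $\varpi(M)\to0$ as $M\to\infty$, depending only on $d$, with the following property. Let $P(s)=\sum_{j=0}^dc_j\cos(js)$ have real coefficients with $\sum|c_j|\ge M$. If $|\Psi'-P|\le B$ on an interval $I$ of length $2\pi$, then

$$
\Big|\int_Ie^{i\Psi}\,ds\Big|\le(1+2\pi B)\,\varpi(M).
$$

*Proof of Theorem 3.5.* Divide time into windows on which $s$ increases by $2\pi$. A subscript $0$ denotes a value at the start of a window. By (A3) and (A4), $p\to0$ and

$$
\frac{d\theta}{ds}=\sqrt a\,f,\qquad \frac{d}{ds}a^{-1/2}=\frac\kappa2+o(1),\qquad \frac{dC}{ds}=O(\sqrt a),\qquad \dot\vartheta=O(Ca).
$$

On a late window it follows that $a/a_0=1+O(\sqrt{a_0})$ and

$$
\vartheta-\theta_0=\sqrt{a_0}\,[\,C_0\,\xi(s)+r_1(s)\,],\qquad |r_1|\le2\pi\max_{\mathsf B\times\mathbb T^K}|f|+o(1).
$$

Fix $k\ne0$, and expand $\nu_k$ about $\theta_0$. This gives

$$
\frac{d}{ds}\,k\cdot\Phi=a^{-1/2}\nu_k(\vartheta)+O(C\sqrt a)=P(s)+r(s),
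$$

where

$$
P(s)=a_0^{-1/2}\nu_k(\theta_0)+C_0\,\nabla\nu_k(\theta_0)\cdot\xi(s).
$$

The remainder $r$ consists of three parts:

- the term $(a^{-1/2}-a_0^{-1/2})\,\nu_k(\vartheta)$;
- the term $\nabla\nu_k(\theta_0)\cdot r_1$;
- terms of order $C^2\sqrt a$, which tend to zero.

Hence $|r|\le B_k$ on all late windows, where $B_k$ depends on neither $C$ nor the solution.

By (A2), $m_k:=\min_{\mathsf B}(|\nu_k|+|\nabla\nu_k|)$ is positive. Eventually $a_0^{-1/2}\ge C_0\ge C^*$, so the coefficients of $P$ have absolute sum at least $m_kC^*$. This holds whether or not $\theta_0$ is a resonance.

On the window, $a\,dt=\sqrt{a_0}\,(1+o(1))\,ds$ and $f_k(\theta)=f_k(\theta_0)+o(1)$. Lemma 3.6 therefore gives

$$
\Big|\int_{\rm window}a\Delta_k\,dt\Big|\le\big[B_k'\,\varpi(m_kC^*)+o(1)\big]\int_{\rm window}a\,dt,
$$

with $B_k'$ independent of $C$. Incomplete windows contribute $O(\sqrt a)$. Thus $\|\Delta_k\|_T\le TB_k'\,\varpi(m_kC^*)$.

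Take $T$, $\eta$ and $\mathcal K$ from Lemma 3.1(ii). Choose $C^*$ so that this bound is at most $\eta$ for each of the finitely many $k\in\mathcal K$. ∎

### D. Rate and coupling

Write $f^*=f(\theta^*,\cdot)$, which has mean zero. Under (A5), Fourier series give a smooth zero-mean solution of Poisson's equation $\omega^*\cdot\nabla_\Phi U=f^*$. Let $\Xi_j(s)=\sin(js)/j$, so that $\Xi'=\xi$.

**Theorem 3.7.** Assume (A1)–(A5), and let $p$ be the chirp (2). For each compact $\mathsf B$ there is $C^*<\infty$ such that, if $C(t)\ge C^*$ for large $t$, the following hold for every solution confined to $\mathsf B$.

(i) $\theta(t)-\theta^*=O\big(C(t)^2a(t)\big)$.

(ii) If $C$ is constant, there is a vector $b$, independent of the solution, such that

$$
\frac{\theta(t)-\theta^*}{a(t)}=b+U(\Phi(t))+CA\,\Xi(s(t))+o(1). \tag{6}
$$

If also $f^*\not\equiv0$, then the error is not $o(a(t))$.

*Proof.* Put $y=\theta-\theta^*$ and $z=\vartheta-\theta^*=y+p$. Poisson's equation will be solved only at the root, so nearby resonances cause no small divisors. The matrix function

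$$
M(\Phi)=\partial_\theta f(\theta^*,\Phi)-\partial_\Phi U(\Phi)\,\partial\omega(\theta^*)
$$

has mean $A$. Let $N$ be a smooth solution of $\omega^*\cdot\nabla_\Phi N=M-A$, and define

$$
G(z,\Phi)=f(\theta^*+z,\Phi)-Az-\partial_\Phi[U+Nz]\;\omega(\theta^*+z).
$$

By the choice of $U$ and $N$, the terms of order zero and one in $z$ vanish. So $|G|\le B_1|z|^2$ for $|z|\le1$, where $B_1$ depends only on the model.

Set $W=U(\Phi)+N(\Phi)z+CA\,\Xi(s)$. Since $C\frac{d}{dt}\Xi(s)=p$, differentiation gives the identity

$$
f(\vartheta,\Phi)=Ay+\dot W+\mathcal R,\qquad \mathcal R=G(z,\Phi)-\big(\partial_\Phi[U+Nz]\,H+N\big)\dot z-\dot C\,A\,\Xi(s). \tag{7}
$$

*Part (i).* Use a Euclidean norm in which $w^{\mathsf T}Aw\le-(\kappa+3\mu)|w|^2$ for some $\mu>0$. Such a norm exists by (A5). Apply Theorem 3.5 with $\epsilon<\min\{1,\mu/(2B_1)\}$, taking $B_1$ in this norm.

Let $w=y-aW$. We have $W=O(C)$, $\dot z=O(Ca)$, $\dot a=O(a^2)$ and $z-w=O(C\sqrt a)$. Then (7) yields

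$$
\dot w=a\,[Aw+\mathcal R'],\qquad |\mathcal R'|\le2B_1|w|^2+O(C^2a).
$$

Eventually $2B_1|w|\le\mu$, and so

$$
\frac{d}{dt}|w|\le a\,\big[-(\kappa+2\mu)|w|+O(C^2a)\big].
$$

Since $C$ is non-decreasing and $\frac{d}{dt}(1/a)\to\kappa$, the ratio $\varrho=|w|/(C^2a)$ eventually satisfies $\dot\varrho\le a[-\mu\varrho+O(1)]$. Hence $\varrho$ is bounded, which proves (i).

*Part (ii).* Now $y=O(a)$, so that

$$
z=C\sqrt a\,\xi(s)+O(a),\qquad \dot z=a\,[f^*(\Phi)+C\xi'(s)+o(1)].
$$

Let $G_2(\Phi)[z,z]$ be the quadratic Taylor term of $G$, and let $H^*=H(\theta^*,\cdot)$. By (7), the bounded function $R=y/a-W$ solves

$$
\dot R=a\,\big[(A+\kappa I)R+\Upsilon(\Phi,s)+o(1)\big],
$$

where

$$
\Upsilon=(A+\kappa I)(U+CA\,\Xi)+C^2G_2[\xi,\xi]-(\partial_\Phi U\,H^*+N)(f^*+C\xi').
$$

We claim that $\|h(\Phi,s)-\langle h\rangle\|_T=0$ for every continuous $h$ on $\mathbb T^{K+1}$. By uniform approximation, it is enough to treat the nonconstant characters $h=e^{i(k\cdot\Phi+js)}$.

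- If $k\ne0$, then $h=\dot h/(ik\cdot\omega^*)+o(1)$, and $\int_t^{t'}a\dot h=O(a(t))$.
- If $k=0$, then $ah=\sqrt a\,\dot h/(ij)$, whose integral from $t$ to $t'$ is $O(\sqrt{a(t)})$.

This proves the claim. Lemma 3.1(i), applied to the Hurwitz affine field, now gives

$$
R\to b:=-(A+\kappa I)^{-1}\langle\Upsilon\rangle .
$$

Since $W=U+CA\,\Xi+o(1)$, this is (6).

Finally, the claim applies to $|b+U+CA\,\Xi|^2$, whose mean is at least $\langle|U|^2\rangle$ in the standard norm. This is positive if $f^*\not\equiv0$, so the right side of (6) cannot tend to zero. ∎

The average of $G$ over $\Phi$ is $\bar f(\theta^*+z)-Az$, and $\langle\xi\xi^{\mathsf T}\rangle=I/2$. Hence

$$
\langle\Upsilon\rangle=\frac{C^2}{4}\sum_{j=1}^d\partial_j^2\bar f(\theta^*)-\big\langle(\partial_\Phi U\,H^*+N)f^*\big\rangle .
$$

The term $U$ in (6) is the integrated noise that appears in the coupling formula of [1]. The chirp costs one further oscillation and a bias of order $C^2a$, so amplitude $\sqrt a$ just preserves the rate. The next result, proved in the Appendix, shows that this amplitude is also necessary.

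**Proposition 3.8.** For the model (3) there is $c>0$ with the following property. For each gain satisfying (A3), and each continuous $p$ with $|p|\le c\sqrt a$ for large $t$, some solution converges to $0\ne\theta^*$.

Plants usually have transient variables in addition to their phases. The following hypotheses describe an exponentially attracting cycle or torus $X(\vartheta,\cdot)$ with a smooth asymptotic phase $\mathsf P$; see [15] for limit cycles.

**Corollary 3.9.** Consider the smooth system $\dot\theta=a\,f_0(\vartheta,x)$, $\dot x=v(\vartheta,x)$, with $x\in\mathbb R^n$ and $\vartheta=\theta+p$. Let $X:\mathbb R^d\times\mathbb T^K\to\mathbb R^n$ be smooth. Suppose that on an open set $\mathcal O$ of pairs $(\vartheta,x)$ there are smooth maps $\mathsf P$, with values in $\mathbb T^K$, and $\mathcal V$ such that, for some $c>0$,

$$
\partial_x\mathsf P\,v=\omega(\vartheta),\qquad \partial_x\mathcal V\,v\le-c\mathcal V,\qquad |x-X(\vartheta,\mathsf P)|^2\le\mathcal V .
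$$

Put $f(\vartheta,\Phi)=f_0(\vartheta,X(\vartheta,\Phi))$. Under their stated assumptions on $f$, $\omega$, $a$ and $C$, Theorem 3.5 and Theorem 3.7(i) hold for solutions that also remain in a compact subset of $\mathcal O$.

*Proof.* Since $\mathcal V$ is smooth and non-negative, $|\partial_\vartheta\mathcal V|=O(\sqrt{\mathcal V})$ on compact sets. Thus $\dot{\mathcal V}\le-c\mathcal V+O(Ca\sqrt{\mathcal V})$. The logarithmic derivative of $Ca$ tends to zero, so $\sqrt{\mathcal V}=O(Ca)$.

It follows that $\theta$ and $\Phi=\mathsf P(\vartheta,x)$ solve (1) with $H=0$, up to disturbances of order $Ca$ added to $f$ and to $\dot\Phi$. In the proof of Theorem 3.5, these change $r$ and the noise in Lemma 3.1 by $o(1)$. In (7), they change $\mathcal R$ by $O(Ca)$. Neither change affects the conclusions. ∎

## IV. Conclusion

Feedback from the estimate to the plant can destroy the advantage of deterministic noise. The high gain that produces the rate $1/t$ also stabilizes resonances, and in general no decreasing gain avoids this. A chirp on the scale $\sqrt a$ restores convergence for every bounded solution. With a Diophantine root and sufficient gain, it restores the optimal rate as well.

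The results have limitations, which suggest further work.

(i) Boundedness is assumed, and $C^*$ is not computed. The choice $C=\log(e+1/a)$ needs no tuning of the amplitude, at the cost of two logarithms.

(ii) The plant must admit smooth phase coordinates. Mode locking within the frozen plant, and chaotic plants, are not covered.

(iii) The capture theorems concern a scalar parameter. This suffices for sharpness, but the exact gain threshold of a given multivariable problem is not determined.

## Appendix

### A. Proof of Lemma 3.1

Choose $T$ so that the mean flow carries every point of $\mathsf B$ to within $\epsilon/2$ of $\theta^*$ at time $T$. Let $L$ be a Lipschitz constant for $\bar f$ on a ball containing all mean flow trajectories from $\mathsf B$.

In the time variable $u=\int a$, compare the solution with the mean flow started from $\theta(t)$. By Gronwall's inequality, they differ after time $T$ by at most $(\eta+o(1))e^{LT}$ as $t\to\infty$. Taking $\eta=\epsilon e^{-LT}/2$ proves (i).

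For (ii), $\Delta=\sum_{k\ne0}\Delta_k+o(1)$, and $\sum_k\max_{\mathsf B}|f_k|<\infty$ by smoothness. Choose $\mathcal K$ so that the remaining terms contribute at most $\eta/2$ to $\|\Delta\|_T$. Then replace $\eta$ by $\eta/(2|\mathcal K|+1)$. ∎

### B. Proof of Lemma 3.6

The polynomials $P/\sum|c_j|$ form a compact family, and each has finitely many zeros in a period. Hence the measure of $\{|P|\le\sqrt M\}\cap I$ tends to zero as $M\to\infty$, uniformly in $P$.

Let $\Psi_0'=P$. The rest of any subinterval of $I$ splits into $O(d)$ intervals on which $P$ is monotone and $|P|\ge\sqrt M$. On each, integration by parts bounds the integral of $e^{i\Psi_0}$ by $3/\sqrt M$. So the integral of $e^{i\Psi_0}$ over any subinterval of $I$ is bounded by some $\varpi(M)\to0$.

The factor $e^{i(\Psi-\Psi_0)}$ has modulus one and total variation at most $2\pi B$. A second integration by parts gives the result. ∎

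### C. Proof of Theorem 3.3

After replacing $\psi$ by $-\psi$ if necessary, assume $\nu':=\nu'(\theta^\circ)>0$. Below, $f$, $H$, $\nu''$ and $\partial_\theta f$ are evaluated at $\theta^\circ$, and a bar denotes the average over $\sigma$.

Let $\hat f$ be the solution of $\omega_0\partial_\sigma\hat f=f-F$ with zero average over $\sigma$. Put

$$
\alpha=\sqrt a,\qquad v=(\theta-\theta^\circ)/\alpha-\alpha\hat f,\qquad Z=(\psi,v).
$$

Since $\dot\alpha=-(\kappa/2+o(1))\alpha^3$, we have, uniformly for bounded $v$,

$$
\dot Z=\alpha X(Z)+\alpha^2Y(Z,\sigma)+o(\alpha^2),
$$

where

$$
X=(\nu'v,\;F),\qquad Y=\big(\nu'\hat f+\tfrac12\nu''v^2+Hf,\ \ (\partial_\theta f+\tfrac\kappa2-\nu'\partial_\psi\hat f)\,v\big).
$$

At $Z^\circ=(\psi^\circ,0)$, the averaged field has $\operatorname{div}\bar Y=\kappa/2-\gamma^\circ<0$.

The field $X$ is Hamiltonian, with $\mathcal H=\frac12\nu'v^2-\int_{\psi^\circ}^\psi F$. This function has a nondegenerate local minimum at $Z^\circ$. Let $\ell(h)$ be the time average of $\nabla\mathcal H\cdot\bar Y$ along the small periodic orbit $\{\mathcal H=h\}$ of $X$. Since $|X|=|\nabla\mathcal H|$, the divergence theorem shows that $\ell(h)$ is the integral of $\operatorname{div}\bar Y$ over the enclosed region, divided by the period. Fix $h>0$ so small that $\ell<0$ on $[h,2h]$.

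On the annulus $h\le\mathcal H\le2h$, integration along periodic orbits gives smooth solutions $S_1(Z)$ and $S_2(Z,\sigma)$ of

$$
X\cdot\nabla S_1=\nabla\mathcal H\cdot\bar Y-\ell(\mathcal H),\qquad \omega_0\,\partial_\sigma S_2=\nabla\mathcal H\cdot(Y-\bar Y).
$$

For large $t$, on this annulus,

$$
\frac{d}{dt}\big[\mathcal H-\alpha S_1-\alpha^2S_2\big]=\alpha^2\,[\ell(\mathcal H)+o(1)]<0 .
$$

An outward crossing of the annulus would increase the bracket on the left by $h-o(1)$, so none occurs at late times. A solution that starts late inside the inner orbit therefore keeps $v$ bounded. Hence $\theta-\theta^\circ=O(\sqrt a)\to0$. ∎

### D. Proof of Theorem 3.4

Let $u(t)=\int_0^ta$. Choose $\lambda'>\lambda$ and $0<\gamma'<\gamma_0$ with $\rho\gamma'\ge\lambda'$. Below, $B$ denotes a constant that may change from line to line.

*A fast rate forces a large gain.* There is a bounded set of initial states, of positive measure, on which $|\theta(t)-\theta^*|\le Bt^{-\rho}$ for all $t\ge1$. On this set, the Jacobian of the flow is

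$$
\exp\int_0^ta\bar f'(\theta)\,dr\ge B^{-1}e^{-\lambda'u(t)}.
$$

The image of the set has area $O(t^{-\rho})$. Hence $\lambda'u(t)\ge\rho\log t-B$, and so $\gamma'u(t)\ge\log t-B$.

Apply this inequality at $t'=t+1/a(t)$. Monotonicity gives $u(t')\le u(t)+1$, and therefore

$$
e^{-\gamma'u(t)}\le B\,a(t),\qquad t\ge1. \tag{8}
$$

*A large gain forces capture.* With $V$ and $m$ from Section II-A, set

$$
c=\frac{\gamma_0}{2m},\qquad z=\psi-\psi_0+c\theta,\qquad L=\tfrac12\theta^2+aV(z).
$$

Let $o(1)$ now denote terms that vanish as $(\theta,z,a)\to0$. Then

$$
\dot\theta=-a\big[V'(z)+(\gamma_0/2+o(1))\theta\big],\qquad \dot z=\theta+c\dot\theta .
$$

With the factor $a$ in $L$ held fixed, the derivative of $L$ is

$$
-a(\gamma_0/2+o(1))\,\theta^2-ca^2V'(z)^2+O(a^2|z\theta|)=-(\gamma_0+o(1))\,aL .
$$

Here we used $cV'(z)^2=(\gamma_0+o(1))V(z)$ and $a^2|z\theta|=O(a^{3/2}L)$. Near $z=0$ we have $V\ge0$, so any decrease of $a$, continuous or not, can only decrease $L$.

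Fix a large $t_0$. As long as $(\theta,z)$ stays in a small neighborhood of the origin, (8) gives

$$
L(t)\le L(t_0)\,e^{-\gamma'[u(t)-u(t_0)]}\le B\,L(t_0)\,a(t).
$$

Thus $\theta^2/(2a)+V(z)\le BL(t_0)$. For all states close enough to the origin at time $t_0$, this prevents exit from the neighborhood and gives $\theta\to0$. The vector field is globally Lipschitz, so this open set pulls back to an open set at time $0$. ∎

### E. Proof of Proposition 3.8

We use Ważewski's topological argument at the saddle of the pendulum. Put $v=\theta/\sqrt a$ and $z=\psi-(\pi-\psi_0)$. In the time variable $s=\int\sqrt a$, for bounded $(z,v)$,

$$
z'=v+p/\sqrt a,\qquad v'=mz+O(z^2)+O(\sqrt a).
$$

The coordinates $w_\pm=v\pm\sqrt m\,z$ therefore satisfy

$$
w_\pm'=\pm\sqrt m\,w_\pm+O(z^2)+O(c)+o(1).
$$

Choose $r>0$ small, then $c$ small, then a late initial time. We can arrange that the error terms total less than $\sqrt m\,r$ on the square $|w_\pm|\le r$. The field then points strictly inward across the sides $w_-=\pm r$, and strictly outward across the sides $w_+=\pm r$.

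Consider initial points on the segment $w_-=0$, $|w_+|\le r$. Those that exit through $w_+=r$, and those that exit through $w_+=-r$, form disjoint, nonempty, relatively open sets. The segment is connected, so some solution never exits. For that solution, $\theta=O(\sqrt a)\to0$. ∎
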